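# The shorth plot: multimodal densities and exact conditions for uniform convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Einmahl, Gantner and Sawitzki proved a functional central limit theorem for the shorth plot under unimodality, the Csörgő–Révész condition and a balance condition on the two tails. We work in their basic setting of a density that is positive and uniformly continuous on an interval and zero outside it, and find the pointwise limit of the shorth plot process for every such density. If the density vanishes at both ends of its support, we also obtain a uniform approximation and convergence of graphs, for any number of modes and for coverages bounded away from 0 and 1. Under a regularity condition on each tail, we give a necessary and sufficient condition for these results to extend to all coverages. For regularly varying tails it allows the two indices to differ by any amount less than 1/2, and by no more than 1/2. Under the Csörgő–Révész condition we thereby determine exactly when the conclusion of the original theorem holds.

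JEL codes: C13, C14.

Key words: Functional central limit theorem, hypi-convergence, multimodality, shorth, tail balance.

## 1 Introduction

A graphical display of a sample is useful to the extent that its features can be told apart from noise. The shorth plot, proposed in Sawitzki (1994), displays for each point $x$ how long an interval through $x$ must be in order to carry a given probability. One of its main uses is to reveal several modes, so one would like to know how it fluctuates when several modes are present.

Without localization at $x$, the length of the shortest interval was studied in Grübel (1988) and Einmahl and Mason (1992). The theory for the plot itself is due to Einmahl, Gantner and Sawitzki (2008, 2010), henceforth EGS; we quote conditions and theorem numbers from the 2008 version. Their main result, Theorem 2, gives convergence at rate $n^{-1/2}$, uniformly in the point and the coverage. It requires a unimodality condition (A), the Csörgő–Révész condition (B) and a tail balance condition (C). Condition (A) excludes all multimodal densities. Condition (C) excludes the log-normal, gamma and Weibull densities that vanish at zero.

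We address both restrictions. For densities that vanish at the ends of their support we prove a functional limit theorem with no assumption on the modes. The limit may then have jumps, so convergence is measured by a distance between graphs. We show that such a change is unavoidable, because (A) is necessary for weak convergence in the supremum norm. For regular tails we replace (C) by a much weaker condition that is necessary and sufficient. For instance, the conclusion of EGS turns out to hold for the $\chi^2$ distribution with five or more degrees of freedom, and to fail with three or four.

Section 2 introduces the processes and Section 3 states the results. Examples follow in Section 4, related work is discussed in Section 5, and all proofs are in Section 6.

We now fix the setting. Let $X_1,\dots,X_n$ be independent with distribution function $F$ and law $P$, and let $P_n$ be their empirical measure. *Throughout, as in EGS, $F$ has a density $f$ that is positive and uniformly continuous on $\mathcal S=(x_*,x^*)$ and zero elsewhere*, where $-\infty\le x_*<x^*\le\infty$. Lebesgue measure is denoted by $|\cdot|$.

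**Definition 1** *For $x\in\mathbb R$ and $0<\alpha<1$, the localized length of the shorth is*
$$S_x(\alpha)=\inf\{|I|: I\text{ a closed interval},\ x\in I,\ P(I)\ge\alpha\}.$$
*Replacing $P$ by $P_n$ gives the empirical version $S_{n,x}(\alpha)$.*

We use the following elementary properties.

- Both $S_x(\alpha)$ and $S_{n,x}(\alpha)$ are 1-Lipschitz in $x$.
- $S_x(\alpha)$ is jointly continuous, and strictly increasing in $\alpha$.

## 2 The Shorth Plot Process

It is convenient to use the coordinate $t=F(x)$. Put
$$D=(0,1)^2,\qquad D_\eta=(0,1)\times[\eta,1-\eta],\qquad D^*=[0,1]\times(0,1),$$
where $0<\eta<1/2$. For $z=(t,\alpha)\in D$ write $S(z)=S_x(\alpha)$ and $S_n(z)=S_{n,x}(\alpha)$. The right derivative of $S$ with respect to $\alpha$ exists and is positive and finite, see (8) below. We denote it by $1/g(z)$.

**Definition 2** *The shorth plot process and its normalized version are*
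$$Y_n(z)=\sqrt n\,\{S_n(z)-S(z)\},\qquad Q_n(z)=g(z)Y_n(z),\qquad z\in D.$$

The function $h=f\circ F^{-1}$ is positive on $(0,1)$ and extends continuously to $[0,1]$. For $J=[u,v]\subset[0,1]$ let
$$\ell(J)=\int_u^v\frac{ds}{h(s)}\in[0,\infty],\qquad \kappa(J)=h(u)\vee h(v).$$
Thus $\ell(J)$ is the length of the corresponding interval on the original scale. For $z\in D^*$, let $\mathcal A(z)$ be the class of *admissible* intervals, those with $t\in J$ and $|J|=\alpha$. Let $T(z)$ be the set of minimizers of $\ell$ over $\mathcal A(z)$. For $z\in D$ the minimum is $S(z)$. For $t\in\{0,1\}$ there is only one admissible interval.

Write $X_i=F^{-1}(\xi_i)$ with uniform variables $\xi_i$. Let $G_n$ be the empirical measure of the $\xi_i$, and $U_n(J)=\sqrt n\{G_n(J)-|J|\}$. Let $B$ be a Brownian bridge, and $B(J)=B(v)-B(u)$. Like EGS, we work on a Skorohod space on which
$$\sup_J|U_n(J)-B(J)|\to0\quad\text{a.s.}\tag{1}$$
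Probabilities are outer probabilities where needed. The limit of $Q_n$ in EGS is $-B^*$, where
$$B^*(z)=\max_{J\in T(z)}B(J).$$
Nothing is lost by omitting the points $x\notin\mathcal S$: there $Q_n$ and $B^*$ coincide with their limits as $t\downarrow0$ or $t\uparrow1$.

In general the limit has a different form. Call an endpoint of $J\in T(z)$ *free* if it is not in $\{0,t,1\}$. Let $E(J,z)$ be the set of free endpoints of $J$ or, if there are none, the set of both endpoints.

**Definition 3** *For $z\in D^*$, $J\in T(z)$ and $y\in\mathbb R$ let $\Psi_z(J,y)=\max_{e\in E(J,z)}y/h(e)$. For $z\in D$ let*
$$L(z)=\inf_{J\in T(z)}\Psi_z(J,-B(J)),\qquad Z_n(z)=\min_{J\in\mathcal A(z)}\Big\{\sqrt n\,(\ell(J)-S(z))-\frac{B(J)}{\kappa(J)}\Big\}.$$

Both processes are functionals of $B$ alone. The process $Z_n$ lets nearly optimal intervals compete with the optimal ones.

Finally, for functions $y_1,y_2$ on a set $\mathcal D\subset D$, the *graph distance* $d_{\mathcal D}(y_1,y_2)$ is the infimum of all $\delta>0$ such that
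$$\inf_{z'\in\mathcal D,\,|z'-z|<\delta}y_j(z')-\delta\ \le\ y_i(z)\ \le\sup_{z'\in\mathcal D,\,|z'-z|<\delta}y_j(z')+\delta\tag{2}$$
for all $z\in\mathcal D$ and $\{i,j\}=\{1,2\}$. It compares epigraphs and hypographs, as in the hypi-convergence of Bücher, Segers and Volgushev (2014). Convergence in $d_{\mathcal D}$ implies convergence of suprema and infima. If the limit is uniformly continuous, it is the same as uniform convergence.

## 3 Asymptotic Results

For comparison we first record the conditions of EGS.

(A) *For some $0\le b_1\le b_2\le1$, $h$ is strictly increasing on $[0,b_1]$, constant on $[b_1,b_2]$ and strictly decreasing on $[b_2,1]$. Moreover $h(0)=h(1)$.*

(B) *If $h(0)=0$, then $f$ is differentiable on $\mathcal S$ and $F(1-F)|f'|/f^2$ is bounded there.*

(C) *If $h(0)=0$, then the share of the omitted mass $1-\alpha$ lying to the left of the shortest interval of coverage $\alpha$ has a limit in $(0,1)$ as $\alpha\uparrow1$.*

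In place of (A) we use a condition on the ends of the support only.

(A′) $h(0)=h(1)=\min h$.

It follows from (A), and it holds whenever $f$ vanishes at both ends of $\mathcal S$.

**Theorem 1** *(i) With probability one, $Y_n(z)\to L(z)$ for all $z\in D$.*

*(ii) Under (A′) we have $L(z)=\min_{J\in T(z)}\{-B(J)/\kappa(J)\}$. Moreover, for every $\eta$ and every continuous $\psi\ge0$ on $D^*$,*
$$\sup_{D_\eta}|Y_n-Z_n|\to0\quad\text{and}\quad d_{D_\eta}(\psi Y_n,\psi L)\to0\qquad a.s.$$

To reach all coverages we need to look at the tails. Let $h_0(s)=h(s)$ and $h_1(s)=h(1-s)$. The next condition concerns each tail separately and involves no derivatives.

(B′) *There is a $K\ge1$ such that $h_i(s)\le Kh_i(s')$ for $i=0,1$ and all $s,s'\in[0,3/4]$ with $s\le2s'$.*

The two tails are compared through
$$\rho(s)=\sqrt s\,\max\Big\{\frac{h_0(s)}{h_1(s)},\frac{h_1(s)}{h_0(s)}\Big\},\qquad r_i(a,\nu)=\sqrt a\;\frac{h_i(\sqrt{a/\nu})}{h_{1-i}(a)}.$$
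Call the numbers $2^{-k}$, $k\ge1$, *dyadic*, and put
$$N(\lambda)=\sup_{\nu\ge2}\#\{(i,a): i\in\{0,1\},\ a\ge1/\nu\text{ dyadic},\ r_i(a,\nu)>1/\lambda\}.$$

(C′) *$\rho(s)\to0$ as $s\downarrow0$, and $\log(1+N(\lambda))=o(\lambda^2)$ as $\lambda\to\infty$.*

The second part of (C′) matters only in borderline cases, as the next result shows.

**Proposition 1** *(i) (A) and (B) imply (B′). Conditions (A), (B′) and (C) imply $\rho(s)=O(\sqrt s)$.*

*(ii) Under (B′), (C′) holds if $\rho(s)^2\log\log(1/s)\to0$.*

*(iii) If $h_0,h_1$ are regularly varying at 0 with positive indices $\gamma_0,\gamma_1$, then (A′) and (B′) hold, and (C′) is equivalent to $\rho(s)\to0$. In particular, (C′) holds if $|\gamma_0-\gamma_1|<1/2$ and fails if $|\gamma_0-\gamma_1|>1/2$.*

Since $g$ may be discontinuous, for graph convergence we use the continuous weight $w(z)=\min_{J\in\mathcal A(z)}\kappa(J)$. Under (A′) and (B′) it is within a constant factor of $g$, see Lemma 4.

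**Theorem 2** *Under (A′) and (B′) the following are equivalent:*

*(a) condition (C′);*

*(b) $\sup_D g\,|Y_n-Z_n|\xrightarrow{\mathbb P}0$;*

*(c) $d_D(wY_n,wL)\xrightarrow{\mathbb P}0$.*

In particular, (A′), (B′) and (C′) imply that $\sup_Dw|Y_n|$ converges in distribution to $\sup_Dw|L|$, whatever the number of modes. Our last theorem gives the exact scope of the two theorems of EGS.

**Theorem 3** *(i) The process $Q_n$ converges weakly in $\ell^\infty(D_\eta)$ to a tight limit for every $\eta$ if and only if (A) holds. In that case $\sup_{D_\eta}|Q_n+B^*|\to0$ a.s.*

*(ii) Assume (B) or (B′). Then*
$$\sup_{D}|Q_n+B^*|\xrightarrow{\mathbb P}0\tag{3}$$
*if and only if (A) and (C′) hold.*

The sufficiency of (A) in part (i) is Theorem 1 of EGS. Their Theorem 2 is (3) under (A), (B) and (C). By Proposition 1, those assumptions force $\rho(s)=O(\sqrt s)$, whereas $\rho(s)=o((\log\log(1/s))^{-1/2})$ is already enough.

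## 4 Examples

### 4.1 Densities outside (A)

For a finite normal mixture, $h_0(s)$ and $h_1(s)$ are asymptotic to a constant times $s\sqrt{\log(1/s)}$. Hence Theorem 1 and statements (b) and (c) of Theorem 2 hold.

Suppose the mixture is symmetric with an antimode at its median. For small $\alpha$ the set $T(1/2,\alpha)$ consists of $J_-=[1/2-\alpha,1/2]$ and $J_+=[1/2,1/2+\alpha]$, and
$$L(1/2,\alpha)=-\{B(J_-)\vee B(J_+)\}/h(1/2+\alpha).$$
The left and right limits in $t$ involve only $J_-$ and only $J_+$, respectively. So $L$ jumps at the antimode.

The standard exponential distribution has $h(s)=1-s$ and violates (A′). Theorem 1(i) gives $L(\alpha,\alpha)=\max\{-B(\alpha),-B(\alpha)/(1-\alpha)\}$. This limit is not normal, although the optimal interval is unique.

### 4.2 Unbalanced Tails

The following families satisfy (A) and the hypothesis of Proposition 1(iii). All shape parameters are taken larger than 1.

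| Distribution | Order of $\rho(s)$ | (C) holds | (3) holds |
|---|---|---|---|
| Log-normal | $s^{1/2-o(1)}$ | never | always |
| Gamma$(\theta)$ | $s^{1/2-1/\theta}$ | never | iff $\theta>2$ |
| Weibull$(\theta)$ | $s^{1/2-1/\theta}(\log(1/s))^{1/\theta-1}$ | never | iff $\theta\ge2$ |
| Beta$(\theta_0,\theta_1)$ | $s^{1/2-\lvert1/\theta_0-1/\theta_1\rvert}$ | iff $\theta_0=\theta_1$ | iff $\lvert1/\theta_0-1/\theta_1\rvert<1/2$ |

### 4.3 A Borderline Case

The second part of (C′) cannot be omitted. Take a smooth $h$ satisfying (A) such that, for small $s$ and some $\theta>0$,
$$h_0(s)=\frac1{\log(1/s)},\qquad h_1(s)=\frac{\sqrt s\,(\log\log(1/s))^\theta}{\log(1/s)}.$$
Then (B) holds and $\rho(s)=(\log\log(1/s))^{-\theta}\to0$. For $\theta>1/2$, (C′) follows from Proposition 1. On the other hand, $r_0(2^{-k},2^{2j})\ge c(\log j)^{-\theta}$ for large $j$ and $j\le k\le2j$. Hence $N(C(\log j)^\theta)\ge j$, and (C′) fails for $\theta\le1/2$. Thus (3) holds exactly when $\theta>1/2$.

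## 5 Discussion

The unlocalized length of the shorth is a generalized quantile function in the sense of Einmahl and Mason (1992). Polonik (1997) gives Bahadur–Kiefer approximations for the corresponding processes. Elamir (2026) studies intervals centered at $x$; there the interval is unique, so the competition between intervals behind our limit does not arise.

The formula for $L$ is of the type familiar from the differentiation of optimal values, see Cárcamo, Cuevas and Rodríguez (2020). Firpo, Galvao and Parker (2021) point out that such derivatives need not be uniform in a parameter, and treat norms of value functions instead. The idea of rescuing a functional limit theorem by passing to epigraphs and hypographs is due to Bücher, Segers and Volgushev (2014). Zwingmann and Holzmann (2017) apply it to quantile processes.

In the tails we follow Einmahl and Mason (1992) and EGS in writing $S_n$ as $S$ evaluated at a random coverage. We then bound ratios of derivatives, as in Csörgő and Révész (1978). The additional difficulty is that with unbalanced tails these ratios are unbounded. The second part of (C′) plays the role of the integral test for weighted empirical processes, see O'Reilly (1974).

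Some cases remain outside our results. We do not claim that (B′) is necessary. Without (A′) our positive result is only pointwise. Densities with zeros inside their support are not considered.

## 6 Proofs

Intervals converge when their endpoints do. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors. We may assume that the $\xi_i$ are distinct, with order statistics $\xi_{(j)}$.

For $z\in D$ let $\hat J_n(z)$ minimize $\ell$ among the intervals, possibly degenerate, with $t\in J$ and $G_n(J)\ge\alpha$. Then $\ell(\hat J_n)=S_n(z)$. The interval $\hat J_n$ contains exactly $\lceil n\alpha\rceil$ observations, since otherwise it could be shortened. Hence, uniformly in $z$,
$$|\hat J_n|=\alpha-n^{-1/2}U_n(\hat J_n)+O(1/n).\tag{4}$$

The proof of Theorem 1 rests on three lemmas.

**Lemma 1** *Let $z=(t,\alpha)\in D^*$ and $J=[u,v]\in T(z)$.*

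*(i) If $u<t$ and $v<1$, then $h(u)\ge h(v)$. If $u>0$ and $v>t$, then $h(u)\le h(v)$.*

*(ii) The function $h$ is positive on $E(J,z)$. It is constant there unless $J=[0,t]$ with $h(0)>h(t)$, or $J=[t,1]$ with $h(1)>h(t)$; in these two cases we call $J$ blocked. Under (A′), $J$ is not blocked and $\Psi_z(J,y)=y/\kappa(J)$.*

*(iii) Let $t_n\in J_n$, $t_n\to t$ and $|J_n|\to\alpha$. If $0<t<1$, assume also $\ell(J_n)\le S(z)+o(1)$. Then every limit point of $(J_n)$ lies in $T(z)$.*

**Proof:** The function $\varphi_\alpha(u)=\ell([u,u+\alpha])$ has derivative $1/h(u+\alpha)-1/h(u)$ on $(0,1-\alpha)$. In the two cases of (i), a small shift of $J$ to the right, respectively to the left, is admissible. This proves (i).

If both endpoints are free, (i) gives $h(u)=h(v)$. If neither is free, then $0<t<1$ and $J$ is $[0,t]$ or $[t,1]$, and (i) gives $h(0)\ge h(t)$ or $h(1)\ge h(t)$. Under (A′) these are equalities. If only $v$ is free, then $u=0$ or $u=t>0$, and $h(u)\le h(v)$ follows from (A′) or from (i), respectively. The case where only $u$ is free is symmetric. This proves (ii).

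In (iii), any limit point is admissible. If $t\in\{0,1\}$ it is the only admissible interval. Otherwise it has $\ell\le S(z)$ by Fatou's lemma. □

**Lemma 2** *Let $z\in D^*$ and let $J\in T(z)$ not be blocked. Suppose $t_n\in J_n$, $t_n\to t$, $J_n\to J$, $\ell(J_n)<\infty$ and $\delta_n\to0$. Then for large $n$ there are intervals $J_n'\ni t_n$ with $J_n'\to J$ and*
$$|J_n'|=|J_n|+\delta_n,\qquad \ell(J_n')=\ell(J_n)+\delta_n\{\Psi_z(J,1)+o(1)\}.$$

**Proof:** If $J$ has a free endpoint, move the corresponding endpoint of $J_n$; it stays away from $0$, $t_n$ and $1$. If $J=[0,t]$, then $h(0)=h(t)>0$. In that case move the right endpoint of $J_n$ to the right when $\delta_n\ge0$, and the left endpoint to the right when $\delta_n<0$. The case $J=[t,1]$ is symmetric. Continuity of $h$ gives the expansion. □

Until the end of the proof of Theorem 1 we fix an outcome for which (1) holds. Write $\pi_n(z,J)=\sqrt n\{\ell(J)-S(z)\}$, which is nonnegative for $J\in\mathcal A(z)$.

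**Lemma 3** *Let $z_n\in D$ and $z_n\to z\in D^*$, possibly along a subsequence of sample sizes. Then all limit points of $\hat J_n(z_n)$ lie in $T(z)$. Let $J\in T(z)$ not be blocked.*

*(i) If $J_n\in\mathcal A(z_n)$, $\ell(J_n)<\infty$ and $J_n\to J$, then*
$$Y_n(z_n)\le\pi_n(z_n,J_n)+\Psi_z(J,-B(J))+o(1).\tag{5}$$

*(ii) If $\hat J_n(z_n)\to J$, there are $J_n\in\mathcal A(z_n)$ with $J_n\to J$ for which (5) holds with equality.*

**Proof:** Every interval of measure $\alpha_n+n^{-1/2}\sup|U_n|$ has $G_n$-mass at least $\alpha_n$. So if $0<t<1$, continuity of $S$ gives $S_n(z_n)\le S(z)+o(1)$. The first claim now follows from (4) and Lemma 1(iii).

For (i), fix $\theta>0$ and apply Lemma 2 with $\delta_n=n^{-1/2}(\theta-B(J))$. By (1), $G_n(J_n')=\alpha_n+n^{-1/2}(\theta+o(1))$. Hence $S_n(z_n)\le\ell(J_n')$ for large $n$. Let $\theta\downarrow0$.

For (ii), apply Lemma 2 to $\hat J_n$ with $\delta_n=\alpha_n-|\hat J_n|$. By (1) and (4), $\delta_n=n^{-1/2}(B(J)+o(1))$. □

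**Proof of Theorem 1:** (i) Fix $z\in D$. We claim that for every $J\in T(z)$,
$$\limsup Y_n(z)\le\Psi_z(J,-B(J)),\tag{6}$$
and that along any subsequence with $\hat J_n(z)\to J$,
$$\liminf Y_n(z)\ge\Psi_z(J,-B(J)).\tag{7}$$
By compactness and the first claim of Lemma 3, these imply $Y_n(z)\to L(z)$. If $J$ is not blocked, both follow from Lemma 3.

Let $J$ be blocked, say $J=[0,t]$ with $c_0=1/h(0)<c_1=1/h(t)$. For (6), take $\delta_n=n^{-1/2}(\theta-B(J))$, and use $[0,t+\delta_n]$ if $\delta_n\ge0$ and $[-\delta_n,t]$ otherwise. This interval eventually has $G_n$-mass at least $\alpha$, and its $\ell$-value is $S(z)+\max(c_0\delta_n,c_1\delta_n)+o(n^{-1/2})$. Let $\theta\downarrow0$.

For (7), write $\hat J_n=[u_n,v_n]$, so that $v_n\ge t$. Now put $\delta_n=(v_n-t)-u_n=n^{-1/2}(-B(J)+o(1))$. For some $c_{i,n}\to c_i$ and all large $n$,
$$S_n(z)-S(z)=c_{1,n}(v_n-t)-c_{0,n}u_n\ge\max(c_{0,n}\delta_n,c_{1,n}\delta_n).$$
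This gives (7) and proves (i).

The argument is deterministic. For any $\varepsilon_n\downarrow0$ it applies unchanged with $G_n(J)$, $n^{-1/2}$ and $B(J)$ replaced by $|J|-\varepsilon_n$, $\varepsilon_n$ and $-1$. Then $S_n(z)$ becomes $S(t,\alpha+\varepsilon_n)$. So the right derivative of $S$ exists, and
$$1/g(z)=\inf_{J\in T(z)}\Psi_z(J,1).\tag{8}$$
Under (A′) this reads $g(z)=\max_{J\in T(z)}\kappa(J)$.

(ii) The formula for $L$ follows from Lemma 1(ii). On the compact class of intervals with $\eta\le|J|\le1-\eta$, $\kappa$ is continuous and positive. Hence $L$ and $Z_n$ are bounded on $D_\eta$, uniformly in $n$.

Take any subsequence of sample sizes and any points $z_n\in D_\eta$. Let $J_n$ attain the minimum defining $Z_n(z_n)$, and pass to a further subsequence on which $z_n\to z$ and both $J_n$ and $\hat J_n(z_n)$ converge. Since $\pi_n(z_n,J_n)$ is bounded, Lemma 1(iii) puts the limit of $J_n$ in $T(z)$. Lemma 3(i) gives $Y_n(z_n)\le Z_n(z_n)+o(1)$, and Lemma 3(ii) gives the reverse inequality. Thus $\sup_{D_\eta}|Y_n-Z_n|\to0$.

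Fix $\delta>0$. We first verify (2), for large $n$, with $\psi Y_n$ in the middle. The upper bound follows from $Z_n\le L$. Suppose the lower bound fails at points $z_n\to z$ along a subsequence. If $0<t<1$, Lemma 3(ii) gives $\liminf Y_n(z_n)\ge L(z)$, and the choice $z'=z$ yields a contradiction. If $t\in\{0,1\}$, all intervals in $\mathcal A(z_n)$ approach the same interval. Then $Z_n(z_n)-L(z_n)\to0$, and $z'=z_n$ yields a contradiction.

Next, partition $D_\eta$ into finitely many sets of diameter less than $\delta$. In each set choose two points at which $\psi L$ is within $\delta/2$ of its infimum and of its supremum over that set. Convergence at these finitely many points gives (2) with $\psi L$ in the middle. □

For Theorem 2 we need the order of magnitude of $g$ and two standard facts. Reflection exchanges $t$ with $1-t$ and $h_0$ with $h_1$, so it suffices to consider $t\le1/2$. Put $m=h_0\wedge h_1$ and $H=h_0\vee h_1$.

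**Lemma 4** *Assume (A′) and (B′). Then $w\le g\le Cw$ on $D$. Uniformly in $0<t\le1/2$ and $0<\alpha,\varepsilon\le1/4$,*
$$g(t,\alpha)\asymp h_0(t+\alpha),\qquad g(t,1-\varepsilon)\asymp m(\varepsilon)\vee h_1((\varepsilon-t)^+).\tag{9}$$

**Proof:** By (8), $w\le g\le\max h$, and $w$ is bounded away from zero on $D_{1/4}$.

If $\alpha\le1/4$, every admissible $[u,v]$ satisfies $(t+\alpha)/2\le v\le t+\alpha$. By (B′), $\kappa([u,v])\asymp h_0(t+\alpha)$. The same therefore holds for $w$ and $g$.

For coverage $1-\varepsilon$, write an admissible interval as $J=[u,1-v]$, with $u+v=\varepsilon$ and $u\le t$. Since $v\ge(\varepsilon-t)^+$ and $u\vee v\ge\varepsilon/2$,
$$K\kappa(J)\ge m(\varepsilon)\vee h_1((\varepsilon-t)^+).$$
This bounds $w$ from below.

Now let $J$ be optimal. Then $h_0(u)\le h_1(v)$, by Lemma 1(i) if $u>0$ and by (A′) if $u=0$. So $\kappa(J)=h_1(v)$. Either $v=(\varepsilon-t)^+$, or else $u<t$ and $v>0$. In the latter case Lemma 1(i) gives $h_1(v)=h_0(u)$, and this common value is at most $Km(\varepsilon)$. This is the matching upper bound for $g$. □

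**Fact 1** *[Daniels' theorem; Shorack and Wellner (1986), Chapter 9] For $\Lambda>4$, the event*
$$\Omega_\Lambda=\{G_n[0,s]+G_n[1-s,1]\le\Lambda s\text{ for all }0\le s\le1\}$$
*has probability at least $1-4/\Lambda$.*

**Fact 2** *Let $\Delta_n(a)=\sup\{|U_n(J)|:|J|\ge1-a\}$. There are universal constants $c,C$ such that for $0<a\le1/2$ and $0\le\lambda\le\sqrt{na}$,*
$$\mathbb P(\Delta_n(a)\ge\lambda\sqrt a)\le Ce^{-c\lambda^2}.$$

Fact 2 follows by applying to each tail the maximal form of Bernstein's inequality for the martingale $U_n([0,s])/(1-s)$; see Shorack and Wellner (1986), Chapter 11.

The next proposition is the main step.

**Proposition 2** *Assume (A′) and (B′). Then (C′) holds if and only if*
$$\lim_{\eta\downarrow0}\limsup_{n\to\infty}\mathbb P\Big(\sup_{D\setminus D_\eta}|Q_n|>\delta\Big)=0\quad\text{for all }\delta>0.\tag{10}$$

**Proof of sufficiency:** Let $t\le1/2$ and $\eta\le1/16$. The function $S(t,\cdot)$ increases continuously from $0$ to $x^*-x_*$. So there is a unique $V\in[0,1)$ with $S_n(t,\alpha)=S(t,V)$. By the definitions,
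$$V\ge|\hat J_n|,\qquad\text{and}\qquad V\le\beta\ \text{ if } G_n(J)\ge\alpha\text{ for all }J\text{ with }|J|=\beta.\tag{11}$$
The right derivative $1/g\le1/w$ is locally bounded. Hence $S(t,\cdot)$ is locally Lipschitz, and
$$Q_n(t,\alpha)=\sqrt n\int_\alpha^V\frac{g(t,\alpha)}{g(t,\beta)}\,d\beta.\tag{12}$$
Fix a large $\Lambda$ and a large integer $M$, and write $\varepsilon=1-\alpha$. We treat three regions.

*Region 1: $\alpha<\eta$.* Let $\omega_n=\sup_{|J|\le2\eta}|U_n(J)|$. When $\omega_n\le\eta\sqrt n$, (11) gives $\sqrt n|V-\alpha|\le\omega_n$.

Since $\hat J_n\subset[0,t+V]$, we have $\alpha\le\Lambda(t+V)$ on $\Omega_\Lambda$. Thus $t+\alpha\le(\Lambda+1)(t+\beta)$ for all $\beta$ between $\alpha$ and $V$. By (9) and repeated use of (B′), the integrand in (12) is at most a constant $C_\Lambda$. So $|Q_n|\le C_\Lambda\omega_n$. By (1), this tends to zero in probability as $n\to\infty$ and then $\eta\downarrow0$.

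*Region 2: $\varepsilon\le M/n$.* On $\Omega_\Lambda$, an interval of measure $1-\varepsilon/\Lambda$ omits $G_n$-mass at most $\varepsilon$. So $1-V\ge\varepsilon/\Lambda$ by (11). Also, for large $n$, $\hat J_n$ contains $\xi_{(M+1)}$ and $\xi_{(n-M)}$. Therefore
$$\varepsilon\vee(1-V)\le\tau_n:=M/n+\xi_{(M+1)}+1-\xi_{(n-M)}=O_{\mathbb P}(1/n).$$
When $\tau_n\le1/4$ and $s$ lies between $\varepsilon$ and $1-V$, (9) and (B′) give
$$\frac{g(t,1-\varepsilon)}{g(t,1-s)}\le C\frac{H(\varepsilon)}{m(s)}\le C_\Lambda\frac{H(s)}{m(s)}=C_\Lambda\frac{\rho(s)}{\sqrt s}.$$
Hence, uniformly in this region, $|Q_n|\le2C_\Lambda\sqrt{n\tau_n}\,\sup_{s\le\tau_n}\rho(s)=o_{\mathbb P}(1)$.

*Region 3: $M/n<\varepsilon<\eta$.* Choose the dyadic $a$ with $a/4<\varepsilon\le a/2$, so that $2M/n<a<4\eta$. Put $\lambda_a=\Delta_n(a)/\sqrt a$ and $\sigma=\lambda_a\sqrt{a/n}$. By Fact 2, the event
$$\lambda_a\le\sqrt{na}/8\quad\text{for all dyadic }a\in(2M/n,4\eta)\tag{13}$$
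fails with probability at most $C\sum_{k\ge0}\exp(-c2^kM)$, which is small for large $M$. We work on (13), where $\sigma\le a/8$.

By (11), $V\le\alpha+\sigma$. Also $V\ge|\hat J_n|\ge\alpha-\sigma$. Indeed, otherwise $\hat J_n$ would lie in an interval with measure in $[1-a,\alpha-\sigma)$, and such an interval has $G_n$-mass less than $\alpha$.

Let $|s-\varepsilon|\le\sigma$. Then $m(s)\asymp m(\varepsilon)\asymp m(a)$. If $\varepsilon-t\ge2\sigma$, then $h_1(\varepsilon-t)\le Kh_1(s-t)$. Otherwise $h_1((\varepsilon-t)^+)\le Kh_1(\sigma)$. Since also $h_1(\sigma)\le Kh_1(a)$, (9) gives in both cases
$$\frac{g(t,1-\varepsilon)}{g(t,1-s)}\le C\Big(1+\frac{h_1(\sigma)}{h_0(a)}\Big).$$
By (12),
$$|Q_n(t,\alpha)|\le C\Delta_n(4\eta)+C\zeta_a,\qquad\text{where}\quad\zeta_a=\lambda_a\sqrt a\,\frac{h_1(\lambda_a\sqrt{a/n})}{h_0(a)}.$$
By (1), the first term tends to zero in probability as $n\to\infty$ and then $\eta\downarrow0$.

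For the second term let $j=\lfloor\lambda_a\rfloor+1$. On (13) we have $j^2\le na$, and by (B′),
$$\zeta_a\le Kj\,r_1(a,n/j^2)\le K^2j\rho(a).$$
Thus $\zeta_a>\delta$ forces $j\ge j_\eta:=\delta/(K^2\sup_{s\le4\eta}\rho(s))$. It also forces $a$ to belong to the nonrandom set of dyadic numbers with $a\ge j^2/n$ and $r_1(a,n/j^2)>\delta/(Kj)$. This set has at most $N(Kj/\delta)$ elements. By Fact 2, the probability that (13) holds and some $\zeta_a$ exceeds $\delta$ is at most
$$C\sum_{j\ge j_\eta}N(Kj/\delta)\,e^{-c(j-1)^2}.$$
This bound does not depend on $n$. By (C′) the series converges, and $j_\eta\to\infty$ as $\eta\downarrow0$.

Letting $n\to\infty$, then $\eta\downarrow0$, and finally $\Lambda,M\to\infty$ proves (10).

**Proof of necessity:** Assume (10). We first derive a lower bound for $Y_n$ at suitable points. For $1/n\le t\le1/8$ put
$$v=\sqrt{t/n},\qquad\alpha=1-t-v,\qquad R(t)=h_1(v)/h_0(t),\qquad j(t)=\lfloor nt+\sqrt{nt}\rfloor+1.$$
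The interval $[t,1-v]$ is admissible for $(t,\alpha)$. Write $\hat J_n=[\hat u,1-\hat v]$. It contains $t$ and omits $j(t)-1$ observations, so $\hat u\le t\wedge\xi_{(j(t))}$. From $G_n(\hat J_n)\ge\alpha$ we get
$$\hat v-v\le t-\hat u+n^{-1/2}|U_n(\hat J_n)|.$$
With probability tending to one, $\hat v\le3/4$ for all these $t$. Then (B′) gives
$$S_n(t,\alpha)-S(t,\alpha)\ge\int_{\hat u}^t\frac{ds}{h_0(s)}-\int_v^{\hat v}\frac{ds}{h_1(s)}\ge\frac{t-\hat u}{Kh_0(t)}-\frac{K(\hat v-v)^+}{h_1(v)}.$$
If $R(t)\ge2K^2$, it follows that
$$h_1(v)Y_n(t,\alpha)\ge\frac{R(t)}{2K}\sqrt n\,(t-\xi_{(j(t))})^+-K|U_n(\hat J_n)|.$$

By (9), $h_1(v)\le Cg(t,\alpha)$. Moreover $U_n(\hat J_n)\to0$ uniformly as $t\to0$ and $n\to\infty$, because $|\hat J_n|\to1$. Hence (10) has the following consequence. Let $n\to\infty$ along any sequence, and let $\mathcal T_n\subset[1/n,1/8]$ be finite sets with $\max\mathcal T_n\to0$ and $\min_{\mathcal T_n}R\to\infty$. Then
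$$\max_{t\in\mathcal T_n}\ r_1(t,n)\sqrt{n/t}\;(t-\xi_{(j(t))})^+\xrightarrow{\mathbb P}0.\tag{14}$$

Suppose that $\rho(s)\not\to0$. By symmetry we may assume $\sqrt t\,h_1(t)/h_0(t)\ge c$ along a sequence $t\downarrow0$. Take $n=\lceil1/t\rceil$ and $\mathcal T_n=\{t\}$. Then $t/2\le v\le t$, so $r_1(t,n)\ge c/K$ and $R(t)\to\infty$. Also $j(t)\le4$. The event $\{\xi_{(4)}\le1/(2n)\}$ has a positive limiting probability, and on it the expression in (14) is at least $c/(2K)$. This is a contradiction.

Suppose next that the second part of (C′) fails. Then $N(\lambda)\ge e^{\theta\lambda^2}$ for some $\theta>0$ along a sequence $\lambda\to\infty$. Let $p=\lfloor e^{\theta\lambda^2}/7\rfloor$. By symmetry, and after passing to a subsequence, there are a number $\nu$ and $3p$ dyadic numbers $a\ge1/\nu$ with $r_1(a,\nu)>1/\lambda$. Put $n=\lceil\nu\rceil$, and let $\mathcal T_n$ consist of the middle $p$ of these numbers, $t_1<\dots<t_p$. Then
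$$2^p/n\le t_k\le2^{-p},\qquad r_1(t_k,n)\ge\frac1{K\lambda},\qquad R(t_k)\ge\frac{2^{p/2}}{K\lambda}\to\infty.$$

Represent the order statistics in distribution as $\xi_{(j)}=\Gamma_j/\Gamma_{n+1}$, where the $\Gamma_j$ are partial sums of independent standard exponential variables. Let $j_k=j(t_k)$ and $W_k=j_k-\Gamma_{j_k}$. For large $p$ we have $j_k-j_{k-1}\ge j_k/3\ge2^p/3$. The events
$$\mathcal E_k=\big\{W_k-W_{k-1}\ge\sqrt{(j_k-j_{k-1})\log p}\big\},\qquad2\le k\le p,$$
are independent. By the Berry–Esseen theorem, each has probability at least $1-\Phi(\sqrt{\log p})-C2^{-p/2}\ge p^{-2/3}$, where $\Phi$ is the standard normal distribution function. So at least one of them occurs with probability tending to one.

The event that $k$ is the last index for which $\mathcal E_k$ occurs is independent of $W_{k-1}$. By the central limit theorem, $\mathbb P(W_{k-1}\ge0)\ge1/3$. Thus for large $p$, with probability at least $1/4$, some $k$ satisfies $W_k\ge\sqrt{j_k(\log p)/3}$.

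By Chebyshev's inequality, $\mathbb P(\Gamma_{n+1}<n-3\sqrt n)\le1/9$. Hence, with probability at least $1/8$, there is a $k$ with
$$n\xi_{(j_k)}\le(j_k-W_k)(1+4/\sqrt n)\le j_k-\sqrt{j_k(\log p)/3}+4\sqrt{j_k}.$$
Since $nt_k\le j_k\le nt_k+2\sqrt{nt_k}$, the maximum in (14) is then at least
$$\frac{\sqrt{(\log p)/3}-9}{K\lambda}\ \longrightarrow\ \frac{\sqrt{\theta/3}}{K}>0.$$
This contradicts (14). □

**Proof of Theorem 2:** Both $|Z_n(z)|$ and $|L(z)|$ are at most $\max_{J\in\mathcal A(z)}|B(J)|/w(z)$. By Lemma 4,
$$\sup_n\sup_{D\setminus D_\eta}g\,(|Z_n|+|L|)\le C\sup_{|J|\notin[\eta,1-\eta]}|B(J)|\to0\quad\text{a.s. as }\eta\downarrow0.\tag{15}$$
Since $g$ is bounded, (15) and Theorem 1(ii) show that (b) is equivalent to (10).

Next,
$$d_D(wY_n,wL)\le d_{D_\eta}(wY_n,wL)\vee\sup_{D\setminus D_\eta}w|Y_n-L|,$$
so (10) implies (c). Conversely, for $\eta<1/4$, the inequality $d_D(wY_n,wL)<\eta$ implies
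$$\sup_{D\setminus D_\eta}w|Y_n|\le\sup_{D\setminus D_{2\eta}}w|L|+\eta.$$
Together with (15) and $g\le Cw$, this shows that (c) implies (10). Proposition 2 completes the proof. □

**Proof of Proposition 1:** (i) If $h(0)=h(1)>0$, then $h$ is bounded away from zero and both claims are clear. Otherwise each $h_i$ increases near 0, and (B) says that $|(\log h)'(s)|\le C/(s(1-s))$. Integration gives (B′). The shortest interval $[u,1-v]$ of coverage $1-\varepsilon$ satisfies $h_0(u)=h_1(v)$. Under (C) we have $u\asymp v\asymp\varepsilon$, so (B′) gives $h_0(\varepsilon)\asymp h_1(\varepsilon)$.

(ii) For $a\ge1/\nu$ we have $r_i(a,\nu)\le K\rho(a)$. Fix $\delta>0$. Apart from finitely many values depending only on $\delta$, a dyadic $a$ with $\rho(a)>1/(K\lambda)$ satisfies $\log\log(1/a)\le\delta\lambda^2$. So $N(\lambda)\le C_\delta+Ce^{\delta\lambda^2}$.

(iii) Here $h(0)=h(1)=0$, which is (A′). Potter's bounds (Bingham, Goldie and Teugels, 1987, Theorem 1.5.6) give (B′). They also give $h_i(s)/h_i(a)\le C(s/a)^\gamma$ for $s\le a\le1/2$ and some $\gamma>0$. Hence $r_i(a,\nu)\le C\rho(a)(a\nu)^{-\gamma/2}$. If $\rho$ is bounded, only values with $1\le a\nu\le(C\lambda)^{2/\gamma}$ are counted in $N(\lambda)$, and so $N(\lambda)=O(\log\lambda)$. □

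**Proof of Theorem 3:** (i) Assume (A), so that (A′) holds. The derivative of $\varphi_\alpha(u)=\ell([u,u+\alpha])$ has the sign of $h(u)-h(u+\alpha)$. This difference is negative to the left of its zero set and positive to the right of it. The zero set is $[b_1,b_2-\alpha]$ if $\alpha\le b_2-b_1$ and a single point otherwise, and it varies continuously with $\alpha$.

The left endpoints of the intervals in $T(z)$ form the projection of this zero set onto $[(t-\alpha)^+,t\wedge(1-\alpha)]$. Hence $T$ is continuous on $D^*$ in the Hausdorff metric. If $T(z)$ has several elements, they all lie in $[b_1,b_2]$, so $\kappa$ is constant on $T(z)$. Therefore $g$ and $gL=-B^*$ extend continuously to $D^*$. Theorem 1(ii) with $\psi=g$ gives $\sup_{D_\eta}|Q_n+B^*|\to0$ a.s.

Conversely, assume weak convergence on every $D_\eta$. Fix $\alpha$ and a compact interval $I\subset(0,1)$ on which $1/g(\cdot,\alpha)$ is bounded. Then $Y_n(\cdot,\alpha)$ converges weakly in $\ell^\infty(I)$. Its paths are continuous, so those of the limit are too. By Theorem 1(i) the limit has the finite-dimensional distributions of $L(\cdot,\alpha)$. Hence
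$$L(\cdot,\alpha)\text{ is continuous in probability on }I.\tag{16}$$
We deduce (A) in four steps. Let $u_-(t)$ and $u_+(t)$ be the smallest and the largest left endpoint of an interval in $T(t,\alpha)$.

*Step 1. If all intervals admissible for some $t\in I$ lie in one compact subset of $(0,1)$, then $u_-$ and $u_+$ are continuous on $I$.* On that compact set $h$ lies between two positive constants, so (16) applies by (8). By Lemma 1(iii), $u_+$ is upper semicontinuous. If it is discontinuous at $t$, there are $t_k\to t$ and $0<\theta<\alpha$ with $u_+(t_k)\le u_+(t)-\theta$.

Take a continuous function $\chi$ that vanishes on $[0,u_+(t)+\alpha-\theta]$ and at 1, and equals 1 at $u_+(t)+\alpha$. For every $\delta>0$ the event $\sup|B-\chi|<\delta$ has positive probability. On this event $L(t,\alpha)\le-c(1-2\delta)$, whereas $L(t_k,\alpha)\ge-C\delta$ for all $k$. For small $\delta$ this contradicts (16). The argument for $u_-$ is symmetric.

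*Step 2. The function $h$ is first nondecreasing and then nonincreasing.* Otherwise there are $0<s_1<s_2<s_3<1$ with $h(s_2)<h(s_1)\wedge h(s_3)$. As $\alpha\downarrow0$, $\varphi_\alpha/\alpha\to1/h$ uniformly on $[s_1,s_3]$. So for small $\alpha$ the leftmost maximizer $b$ of $\varphi_\alpha$ on $[s_1,s_3]$ satisfies $[b-\alpha,b+2\alpha]\subset[s_1,s_3]$.

For $t\in I=[b,b+\alpha]$ the admissible left endpoints form $[t-\alpha,t]$. If $t<b+\alpha$, then $\varphi_\alpha(t-\alpha)<\varphi_\alpha(b)$, so $u_+(t)\ne b$. In particular $u_+(b)<b$. But $u_+(b+\alpha)>b$, because $b$ maximizes $\varphi_\alpha$ on $[b,b+\alpha]$. This contradicts the continuity of $u_+$.

*Step 3. The monotonicity is strict outside the set $[b_1,b_2]$ where $h$ is maximal.* Otherwise, by symmetry, $h$ is constant on some $[s_1,s_2]\subset(0,b_1)$ with $s_1<s_2$, and $h>h(s_2)$ on $(s_2,b_1]$. Take $\alpha<(s_2-s_1)/2$ and $t=s_2-\alpha$. Then $\varphi_\alpha$ is constant on $[t-\alpha,t]$ and strictly decreasing just to the right of $t$. Hence $u_-(t)=t-\alpha$, while $u_-(t')=t'$ for $t'$ slightly larger than $t$. This contradicts Step 1.

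*Step 4. We have $h(0)=h(1)$.* Suppose $h(0)>h(1)$, the other case being symmetric. Choose $\alpha$ with $h<h(0)$ on $[\alpha,1]$. By Step 2,
$$h(u)\ge h(0)\wedge h(u+\alpha)=h(u+\alpha),\qquad 0\le u\le1-\alpha,$$
with strict inequality near $u=0$. So for $t$ near $\alpha$, the unique optimal interval is $[0,\alpha]$ if $t\le\alpha$ and $[t-\alpha,t]$ if $t>\alpha$. By (8), $1/g(\cdot,\alpha)$ is bounded near $\alpha$. The left and right limits of $L(\cdot,\alpha)$ at $t=\alpha$ are $-B(\alpha)/h(\alpha)$ and $-B(\alpha)/h(0)$. They differ almost surely, which contradicts (16). This proves (A).

(ii) If (A) holds, then so do (A′) and, by Proposition 1(i), (B′). Since $\sup_{D\setminus D_\eta}|B^*|\to0$ a.s. as $\eta\downarrow0$, part (i) shows that (3) is equivalent to (10). By Proposition 2 it is equivalent to (C′).

It remains to see that (3) implies (A). The map $B\mapsto B^*$ is Lipschitz from $C[0,1]$ to $\ell^\infty(D)$, so $B^*$ is tight. Hence (3) gives weak convergence to a tight limit on every $D_\eta$, and (A) follows from (i). □
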